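\documentclass[12pt]{article}
\usepackage{latexsym,amsmath,amssymb}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\head}[1]{\par\vspace{.3cm}\noindent{\bf #1}}
\begin{document}

\begin{center}
{\large\bf An asymptotically sharp convergence threshold for the\\ split general quasi-variational inequality algorithm}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\head{Abstract:} Kazmi's projection algorithm for the split general quasi-variational inequality problem involves a nonlinear mapping $g_1$. Let $1+\eps$ be the ratio of its Lipschitz constant to its modulus of strong monotonicity, and let $\kappa$ be the condition number of the first inequality. Kazmi's convergence proof requires $\eps<1/(2\kappa^2)$. We fix the normalized step sizes and the normalized speed of the constraint set in an explicit range, and assume that Kazmi's Lipschitz bound for the second projection step is at most one. We prove that the threshold in $\eps$ for convergence, over all data and all relaxation sequences, is then $(\Omega+o(1))/(\kappa\log\kappa)$ as $\kappa\to\infty$, with an explicit constant $\Omega$. For affine $g_1$ it is $(\Omega+o(1))/\kappa$. The nonlinear examples that show sharpness are built from a logarithmic spiral in $\mathbb R^4$. A small enough coupling step raises the threshold to order $1/\kappa$, and no choice of step sizes gives a better order for all relaxation sequences.

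\head{Keywords:} Split general quasi-variational inequality problem, projection algorithm, sharp convergence threshold, logarithmic spiral.

\head{1. Introduction}

\vspace{.3cm}
For $i\in\{1,2\}$, the symbol $H_i$ denotes a real Hilbert space. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for all inner products and norms, $I$ for the identity, and $t_+=\max\{t,0\}$.

Given a closed convex set $C\subseteq H_1$ and $f:H_1\to H_1$, the {\it variational inequality problem} of Stampacchia [1] asks for $x\in C$ with
$$\ip{f(x)}{y-x}\ge0,\quad\forall y\in C.\eqno(1.1)$$
In the {\it quasi-variational inequality problem} (QVIP) of Bensoussan, Goursat and Lions [2], the set $C=C(x)$ moves with the unknown. In the {\it split} problem of Censor, Gibali and Reich [3], two inequalities are linked by a bounded linear operator $A:H_1\to H_2$.

Kazmi [4] combined these features. Let $f_i,g_i:H_i\to H_i$, and let $C_i:H_i\to2^{H_i}$ have nonempty closed convex values. His {\it split general quasi-variational inequality problem} (SpGQVIP) asks for $x^*\in H_1$ such that $x_1^*=x^*$ and $x_2^*=Ax^*$ satisfy
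$$g_i(x_i^*)\in C_i(x_i^*),\qquad \ip{f_i(x_i^*)}{y-g_i(x_i^*)}\ge0,\quad\forall y\in C_i(x_i^*).\eqno(1.2)$$
He proposed a projection algorithm and proved its convergence by a contraction argument. Related schemes for systems appear in [5,6].

For a single QVIP, the admissible speed of the constraint set is known. Let $f$ be $\alpha$-strongly monotone and $\beta$-Lipschitz, and let the projection onto $C(x)$ be $\nu$-Lipschitz in $x$. Noor and Oettli [7] proved unique solvability when $\nu+\sqrt{1-\alpha^2/\beta^2}<1$. Nesterov and Scrimali [8] relaxed this to $\nu<\alpha/\beta$, and Wachsmuth [9] showed that their bound is sharp.

These results leave open how far $g_1$ may be from a similarity in Kazmi's algorithm. The question arises because the projection step decreases $\|g_1(x)-g_1(x^*)\|$, whereas the split step decreases $\|x-x^*\|$. We know of no earlier sharp result on this conflict.

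Let $\eps$ be the distortion of $g_1$ and $\kappa$ the condition number, both defined in (2.4). The argument of [4] needs $\eps<1/(2\kappa^2)$. We show that, for fixed parameters in the range (2.5) and under the coupling condition (2.8), the true threshold is
$$\eps^*(\kappa)=\frac{\Omega+o(1)}{\kappa\log\kappa}\qquad(\kappa\to\infty),\eqno(1.3)$$
with $\Omega$ given by (2.7). For the central step $\rho_1=\alpha_1/\beta_1^2$, this covers the whole range $\nu_1<\alpha_1/\beta_1$. For affine $g_1$ the formula holds with the same constant and without the logarithm, so no affine $g_1$ can detect (1.3).

The logarithm comes from John's rotation problem [10]: a mapping of distortion $\eps$ can rotate by an angle of about $\eps\log\kappa$ between the scales $1$ and $1/\kappa$. Gutlyanski\u{\i} and Martio [11] proved that the logarithmic spiral is extremal for this problem in the plane; see also [12]. We borrow the spiral from these works, and Lemma 2.3 is a linearized estimate of the same kind.

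\head{2. Iterative algorithm}

\vspace{.3cm}
Let $P_C$ be the metric projection onto a nonempty closed convex set $C$. It is monotone and nonexpansive, and $p=P_C(z)$ implies $p=P_C(p+t(z-p))$ for all $t\ge0$. For $\rho_i>0$, (1.2) is equivalent to $g_i(x_i^*)=P_{C_i(x_i^*)}(g_i(x_i^*)-\rho_if_i(x_i^*))$. A {\it relaxation sequence} is a sequence $\{\alpha^n\}\subseteq(0,1)$ with $\sum\alpha^n=\infty$.

\head{Iterative algorithm 2.1 [4].} Choose step sizes $\rho_1,\rho_2,\gamma>0$, a relaxation sequence and $x^0\in H_1$. For $n\ge0$, let
$$g_1(y^n)=P_{C_1(x^n)}(g_1(x^n)-\rho_1f_1(x^n)),\eqno(2.1a)$$
$$g_2(z^n)=P_{C_2(Ay^n)}(g_2(Ay^n)-\rho_2f_2(Ay^n)),\eqno(2.1b)$$
$$w^n=y^n+\gamma A^*(z^n-Ay^n),\qquad x^{n+1}=(1-\alpha^n)x^n+\alpha^nw^n.\eqno(2.1c)$$

\head{Assumption 2.1.} SpGQVIP(1.2) has a solution $x^*$. There are constants $\alpha_i,\beta_i,\delta_i>0$ and $\sigma_i,\nu_i\ge0$ such that $f_i$ is $\beta_i$-Lipschitz, $g_i$ is $\delta_i$-Lipschitz, and for all $x,y,z\in H_i$,
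\begin{gather*}
\ip{f_i(x)-f_i(y)}{g_i(x)-g_i(y)}\ge\alpha_i\|x-y\|^2,\\
\ip{g_i(x)-g_i(y)}{x-y}\ge(1+\sigma_i)\|x-y\|^2,\\
\|P_{C_i(x)}(z)-P_{C_i(y)}(z)\|\le\nu_i\|x-y\|.
\end{gather*}

These are the hypotheses of [4], with $\sigma_i=0$ and $\nu_i=0$ allowed as in its corollaries. They make each $g_i$ bijective, so the algorithm is well defined. Put
$$\theta_i=\frac{\sqrt{\delta_i^2-2\rho_i\alpha_i+\rho_i^2\beta_i^2}+\nu_i}{\sqrt{2\sigma_i+1}}.\eqno(2.2)$$
The proof of [4, Theorem 3.1] rests on the conditions
$$\gamma\|A\|^2<2,\qquad\theta_1(1+\gamma\|A\|^2\theta_2)<1.\eqno(2.3)$$
With $m=1+\sigma_1$, we use the normalized quantities
$$\eps=\frac{\delta_1}{m}-1,\qquad\kappa=\frac1a=\frac{m\beta_1}{\alpha_1},\qquad r=\frac{\rho_1\beta_1^2}{\alpha_1},\qquad\mu=\frac{\nu_1\beta_1}{\alpha_1}.\eqno(2.4)$$
Since $\sqrt{2\sigma_1+1}\le m$, (2.3) implies $\sqrt{(1+\eps)^2-r(2-r)a^2}+\mu a<1$. It therefore forces $\eps<1/(2\kappa^2)$ and $\mu<r(2-r)/\kappa$.

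A further number $s$ will bound the strength of the split step. Except in Theorem 3.3, we assume
$$0<r<2,\qquad0\le\mu\le r,\qquad\mu^2<r(2-r),\qquad0<s<2.\eqno(2.5)$$
For $\kappa\ge2$, these restrictions on $r$ and $\mu$ follow from (2.3). Set $\eta=\sqrt{r(2-r)-\mu^2}$, $b=r+\mu$, $\lambda=2/s-1$ and
$$\Lambda(t)=\frac{\eta^2+(t-b)_+^2+\lambda t^2}{2t},\qquad t>0.\eqno(2.6)$$
Then
$$\Omega:=\min_{t>0}\Lambda(t)=\begin{cases}\eta\sqrt\lambda,&\eta^2\le\lambda b^2,\\[1mm] 2\sqrt{r(1+\mu)/s}-b,&\eta^2\ge\lambda b^2,\end{cases}\eqno(2.7)$$
and in the second case the minimum is attained at some $t\ge b$. For example, $\Omega=\sqrt{1-\mu^2}$ when $r=s=1$.

\head{Definition 2.1.} Fix $r,\mu,s$. The class $\mathcal K(\kappa,\eps)$ consists of all instances (spaces, data and step sizes) satisfying Assumption 2.1, (2.4) and
$$\theta_2\le1,\qquad\gamma\|A\|^2(1+\theta_2)\le s.\eqno(2.8)$$
The {\it threshold} $\eps^*(\kappa)$ is the supremum of those $\eps$ for which $x^n\to x^*$ strongly for every instance in $\mathcal K(\kappa,\eps)$, every $x^0$ and every relaxation sequence. Restricting to affine $g_1$ defines $\eps^*_{\rm aff}(\kappa)$.

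\vspace{.3cm}
The classes increase with $\eps$. We need three lemmas. The limiting argument in the first follows an idea of Nesterov and Scrimali [8].

\head{Lemma 2.1.} Under Assumption 2.1, let $p=P_{C_1(x)}(z)$, $\bar p=P_{C_1(\bar x)}(\bar z)$ and $N=(z-p)-(\bar z-\bar p)$. Then $\ip{p-\bar p}{N}\ge-\nu_1\|x-\bar x\|\|N\|$.

\head{Proof.} For $t>0$, put $p_t=P_{C_1(x)}(\bar p+t(\bar z-\bar p))$. Then $\|p_t-\bar p\|\le\nu_1\|x-\bar x\|$. Monotonicity of $P_{C_1(x)}$ gives $\ip{p-p_t}{p-\bar p+tN}\ge0$. Hence
$$\ip{p-\bar p}{p-\bar p+tN}\ge-\nu_1\|x-\bar x\|\,\|p-\bar p+tN\|.$$
Divide by $t$ and let $t\to\infty$. \hfill$\Box$

\vspace{.3cm}
In the next two lemmas, $0<\eps\le1$ and $G:H_1\to H_1$ satisfies, for all $x,y$,
$$\ip{G(x)-G(y)}{x-y}\ge\|x-y\|^2,\qquad\|G(x)-G(y)\|\le(1+\eps)\|x-y\|.\eqno(2.9)$$
Consequently $h=G-I$ satisfies
$$0\le\ip{h(x)-h(y)}{x-y}\le\eps\|x-y\|^2,\qquad\|h(x)-h(y)\|^2\le3\eps\|x-y\|^2.\eqno(2.10)$$
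The next lemma shows that $\|G\|^2$ is convex up to an error of second order in $\eps$. It is an analogue of Zarantonello's inequality for nonexpansive mappings [13].

\head{Lemma 2.2.} For every finite convex combination $\bar x=\sum c_jx_j$,
$$\|G(\bar x)\|^2\le(1+4\eps^2)\sum c_j\|G(x_j)\|^2.$$

\head{Proof.} Put $\bar G=\sum c_jG(x_j)$ and $d=G(\bar x)-\bar G=h(\bar x)-\sum c_jh(x_j)$. Let $V^2=\sum c_j\|x_j-\bar x\|^2$ and $z=\bar x-d/(2\eps)$. By (2.10),
\begin{align*}
0&\le\sum c_j\ip{h(z)-h(x_j)}{z-x_j}\\
&=\ip{h(z)-h(\bar x)}{z-\bar x}+\ip{d}{z-\bar x}+\sum c_j\ip{h(x_j)-h(\bar x)}{x_j-\bar x}\\
&\le-\frac{\|d\|^2}{4\eps}+\eps V^2.
\end{align*}
Thus $\|d\|\le2\eps V$. Since $V^2=\frac12\sum c_jc_k\|x_j-x_k\|^2$ and $G$ does not decrease distances, $V^2\le\sum c_j\|G(x_j)\|^2-\|\bar G\|^2$. It remains to note that
$$\|G(\bar x)\|^2\le(\|\bar G\|+2\eps V)^2\le(1+4\eps^2)(\|\bar G\|^2+V^2).\eqno\Box$$

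\head{Lemma 2.3.} Suppose $G(0)=0$. Put $E(x)=\|G(x)\|^2-(1+\eps)\|x\|^2$ and $\ell_0=\eps(8+\log(1/\eps))$. Then, for all $x,d\in H_1$,
$$|E(x+d)-E(x)|\le2\ell_0\|x\|\|d\|+4\eps\|d\|^2+2\eps^2\|x\|^2.\eqno(2.11)$$
If $G$ is linear, (2.11) holds with $\ell_0=\eps(1+\eps)$ and without its last term.

\head{Proof.} We first show that, for nonzero $u,v$,
$$|\ip{h(u)}{v}+\ip{u}{h(v)}-\eps\ip uv|\le\eps\|u\|\|v\|\Big(1+\pi+\Big|\log\frac{\|u\|}{\|v\|}\Big|\Big).\eqno(2.12)$$
For collinear $u,v$ this follows from (2.10) with $y=0$. Otherwise, identify their span with $\mathbb C$, restrict $h$ to it, and project the values orthogonally onto it. This preserves (2.10) and the left side of (2.12). By mollifying and subtracting the value at $0$, we may also assume that $h$ is smooth.

For $z=\varrho e^{\ii\phi}\ne0$, write $h(z)=(S(z)+\ii T(z))z$ with $S,T$ real. Then $0\le S\le\eps$. In the frame $(e^{\ii\phi},\ii e^{\ii\phi})$,
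$$Dh=\begin{pmatrix}S+\varrho S_\varrho&S_\phi-T\\T+\varrho T_\varrho&S+T_\phi\end{pmatrix}.$$
The symmetric part has its eigenvalues in $[0,\eps]$. Hence $|T_\phi|\le\eps$ and $|\varrho T_\varrho+S_\phi|\le\eps$. Let $\bar T(\varrho)$ be the mean of $T$ on the circle of radius $\varrho$. The first bound gives $|T-\bar T|\le\pi\eps/2$. Averaging the second gives $|\varrho\bar T'(\varrho)|\le\eps$. Therefore
$$|T(u)-T(v)|\le\eps\big(\pi+|\log(\|u\|/\|v\|)|\big).$$
With $\vartheta=\arg v-\arg u$, the left side of (2.12) equals
$$\|u\|\|v\|\,\big|(S(u)+S(v)-\eps)\cos\vartheta+(T(u)-T(v))\sin\vartheta\big|,$$
and (2.12) follows.

For the original $h$ we have $|\ip{h(u)}{h(v)}|\le3\eps\|u\|\|v\|$. Since $4+\pi<8$,
$$|\ip{G(u)}{G(v)}-(1+\eps)\ip uv|\le\eps\|u\|\|v\|\big(8+|\log(\|u\|/\|v\|)|\big).$$
Apply this to $\widetilde G(z)=G(x+z)-G(x)$, with $u=-x$ and $v=d$, in the identity
$$E(x+d)-E(x)=2\big[\ip{G(x)}{\widetilde G(d)}-(1+\eps)\ip xd\big]+\big[\|\widetilde G(d)\|^2-(1+\eps)\|d\|^2\big].$$
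The first bracket vanishes if $x=0$ or $d=0$. The second has modulus at most $2\eps\|d\|^2$. Now (2.11) follows from $t|\log t|\le t\log(1/\eps)+\eps+t^2$ with $t=\|d\|/\|x\|$. For linear $G$, use instead $\|G^*G-(1+\eps)I\|\le\eps(1+\eps)$. \hfill$\Box$

\head{3. Results}

\vspace{.3cm}
We begin with a convergence criterion that involves no asymptotics.

\head{Theorem 3.1.} Consider an instance in $\mathcal K(\kappa,\eps)$ with $0<\eps<\min\{1/8,\lambda/4\}$, and put $\ell=\eps(1+\eps)(8+\log(1/\eps))$. Suppose that, for some $\tau\in[0,1]$,
$$\Delta:=a^2\eta^2-2\tau ab\ell-\frac{\tau^2\ell^2}{1-8\eps}-\frac{(1-\tau)^2\ell^2}{\lambda-4\eps}-8\tau\eps a^2b^2-9\eps^2>0.\eqno(3.1)$$
Then, for every $x^0$ and every relaxation sequence, Iterative algorithm 2.1 satisfies
$$\|x^n-x^*\|^2\le2\exp\Big(-\frac\Delta2\sum_{j<n}\alpha^j\Big)\|x^0-x^*\|^2.\eqno(3.2)$$
If $g_1$ is affine, one may take $\ell=\eps(1+\eps)^2$ and omit $9\eps^2$ from (3.1).

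\head{Proof.} The mapping $G(x)=(g_1(x^*+x)-g_1(x^*))/m$ satisfies (2.9) and $G(0)=0$. Define
$$\Phi(x)=(1-\tau)\|G(x)\|^2+\tau(1+\eps)\|x\|^2.$$
Then $\|x\|^2\le\Phi(x)\le(1+\eps)^2\|x\|^2$ and
$$\Phi=\|G\|^2-\tau E=(1+\eps)\|\cdot\|^2+(1-\tau)E.\eqno(3.3)$$
Fix $n$. Write $x=x^n-x^*$, $y=y^n-x^*$, $w=w^n-x^*$, $z=z^n-Ax^*$ and $X=\|x\|$.

\vspace{.2cm}
{\it The projection step.} Put $F=\rho_1(f_1(x^n)-f_1(x^*))/m$ and $N=G(x)-F-G(y)$. Assumption 2.1 and Lemma 2.1 give
$$\ip F{G(x)}\ge ra^2X^2,\qquad\|F\|\le raX,\qquad\ip{G(y)}N\ge-\mu aX\|N\|.$$
With $\xi=\big|\|N\|-\mu aX\big|$, it follows that
\begin{align*}
\|G(x)\|^2-\|G(y)\|^2&=2\ip F{G(x)}-\|F\|^2+2\ip{G(y)}N+\|N\|^2\\
&\ge a^2\eta^2X^2+\xi^2.\tag{3.4}
\end{align*}
In particular $\|y\|\le(1+\eps)X$. Also $\|y-x\|\le\|F+N\|\le abX+\xi$. By (3.3), (3.4) and Lemma 2.3,
\begin{align*}
\Phi(y)-\Phi(x)\le{}&-a^2\eta^2X^2-\xi^2\\
&+\tau\big[2\ell X(abX+\xi)+8\eps(a^2b^2X^2+\xi^2)+2\eps^2X^2\big].\tag{3.5}
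\end{align*}

{\it The split step.} As in [4], nonexpansiveness of projections and Assumption 2.1 give
$$(1+\sigma_2)\|z\|\le\|g_2(z^n)-g_2(Ax^*)\|\le\sqrt{2\sigma_2+1}\,\theta_2\|Ay\|.$$
Thus $\|z\|\le\theta_2\|Ay\|$. We now use the usual Fej\'er estimate for split steps (compare [3]). For $R=Ay-z$, since $\theta_2\le1$,
$$(1+\theta_2)\ip R{Ay}-\|R\|^2=\theta_2\|Ay\|^2+(1-\theta_2)\ip{Ay}z-\|z\|^2\ge0.$$
By (2.8), the vector $d=y-w=\gamma A^*R$ satisfies $\ip yd\ge\gamma\|R\|^2/(1+\theta_2)\ge\|d\|^2/s$. Hence $\|w\|^2\le\|y\|^2-\lambda\|d\|^2$. Using (3.3), Lemma 2.3 and $2(1+\eps)^2\le3$, we get
$$\Phi(w)-\Phi(y)\le-\lambda\|d\|^2+(1-\tau)\big[2\ell X\|d\|+4\eps\|d\|^2+3\eps^2X^2\big].\eqno(3.6)$$
Adding (3.5) and (3.6) and maximizing over $\xi$ and $\|d\|$ yields
$$\Phi(w)\le\Phi(x)-(\Delta+6\eps^2)X^2.$$
Let $J=1+4\eps^2$. Since $4\eps^2\Phi(w)\le4\eps^2(1+\eps)^2X^2\le6\eps^2X^2$, we conclude that
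$$J\Phi(w)\le\Phi(x)-\Delta X^2\le(1-\Delta/2)\Phi(x).\eqno(3.7)$$
In particular $\Delta\le2$, unless $H_1=\{0\}$, where there is nothing to prove.

\vspace{.2cm}
{\it The relaxation step.} Define $B_0=\Phi(x^0-x^*)$ and
$$B_{n+1}=(1-\alpha^n)B_n+\alpha^n\Phi(w^n-x^*).$$
The point $x^n$ is a convex combination of $x^0,w^0,\dots,w^{n-1}$, and $B_n$ is the same combination of the values of $\Phi(\cdot-x^*)$. A single application of Lemma 2.2 therefore gives $\Phi(x^n-x^*)\le JB_n$. By (3.7), $B_{n+1}\le(1-\alpha^n\Delta/2)B_n$. As $J(1+\eps)^2\le2$, (3.2) follows.

If $g_1$ is affine, then $\Phi$ is convex and we may take $J=1$. The linear case of Lemma 2.3 removes the terms in $\eps^2X^2$ from (3.5) and (3.6). \hfill$\Box$

\vspace{.3cm}
We next construct the matching examples.

\head{Theorem 3.2.} Let (2.5) hold, and fix $t>0$ and $c>\Lambda(t)$. For every sufficiently large $\kappa$ there is an instance in $\mathcal K(\kappa,c/(\kappa\log\kappa))$, with $H_1=\mathbb R^4$, $H_2=\mathbb R^2$ and $x^*=0$, and a starting point, such that:
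\begin{enumerate}
\item[(i)] for some constant relaxation sequence, $\|x^n\|=1$ for all $n$;
\item[(ii)] if $t\ge b$, then for every relaxation sequence, $x^n=x^0\ne0$ for all $n$.
\end{enumerate}
The same holds for an instance in $\mathcal K(\kappa,c/\kappa)$ with $g_1$ linear. In both cases $\sigma_1\ge0$, $\theta_2\in[0,1]$ and $\rho_1,\rho_2,\gamma>0$ may be prescribed.

\head{Proof.} Fix $\omega\in(\Lambda(t),c)$. Let $\eps=ca/\log\kappa$ in the nonlinear case and $\eps=ca$ in the linear case. All asymptotic notation refers to $\kappa\to\infty$. Take $H_1=\mathbb C^2$ with the real part of the usual inner product. Write
$$p=(1,0),\qquad e_\phi=(\cos\phi,\sin\phi),\qquad K(z_1,z_2)=(-z_2,z_1).$$
Every mapping in the construction will commute with multiplication by complex numbers of modulus one.

\vspace{.2cm}
{\it The mapping $g_1$.} Put $R=1/\log\kappa$, $R_0=a\log\kappa$ and $k=\omega a/\log(R/R_0)$, so that $k\sim\omega a/\log\kappa$. Let
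$$\chi(\varrho)=\min\{\omega a,\ k(\log(R/\varrho))_+\},\qquad\chi(0)=\omega a.$$
Then $\chi=\omega a$ on $[0,R_0]$ and $\chi=0$ on $[R,\infty)$. Moreover $\varrho|\chi'|\le k$ almost everywhere, and $\varrho\chi\le kR$.

A point $z$ with $z_1\ne0$ has a unique representation $z=u(1+\xi_1,\xi_2+\ii\xi_3)$ with $|u|=1$, $\xi\in\mathbb R^3$ and $\xi_1>-1$. Its distance from the circle $\Gamma=\{up:|u|=1\}$ is $\varrho=|\xi|$. Define
$$h(z)=\chi(\varrho)\,u\,(-\xi_2,\xi_1),$$
and $h(z)=0$ if $z_1=0$. This Lipschitz mapping is a linearized logarithmic spiral around $\Gamma$.

By symmetry it suffices to estimate $Dh$ where $u=1$. For $v=(v_1+\ii v_4,v_2+\ii v_3)$, direct differentiation gives
$$Dh(z)v=\varrho\chi'(\varrho)\ip v{n_1}n_2+\chi(\varrho)(-v_2,v_1)+\frac{\chi(\varrho)v_4}{1+\xi_1}(-\xi_3-\ii\xi_2,\ \ii\xi_1),$$
where $n_1=(\xi_1,\xi_2+\ii\xi_3)/\varrho$ and $n_2=(-\xi_2,\xi_1)/\varrho$. These two vectors are orthogonal and have norm at most one, so $|\ip v{n_1}\ip v{n_2}|\le\|v\|^2/2$. The second term is orthogonal to $v$. The third has norm at most $kR\|v\|/(1-R)$. Thus, almost everywhere,
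$$|\ip{Dh(z)v}v|\le k'\|v\|^2,\qquad\|Dh(z)\|=O(a),\eqno(3.8)$$
where $k'=k\big(\frac12+\frac R{1-R}\big)$. In the linear case we take $h(z)=(-\omega az_2,0)$ instead, and (3.8) holds with $k'=\omega a/2$.

In both cases $h(0)=h(p)=0$, $a^2=o(k')$ and $2k'\sim(\omega/c)\eps$. By (3.8), the mapping $G=(I+h)/(1-k')$ is $1$-strongly monotone, and its Lipschitz constant is at most
$$\frac{\sqrt{1+2k'+O(a^2)}}{1-k'}=1+(2+o(1))k'\le1+\eps.$$
So $G$ satisfies (2.9). We set $g_1=mG$.

\vspace{.2cm}
{\it The mappings $f_1$ and $C_1$.} Define $q>0$ and $\Theta\in(0,\pi/2)$ by
$$q^2=1-2ra^2+\frac{r^2a^2}{(1+\eps)^2},\qquad q\cos\Theta=1-ra^2.$$
This is possible because $q^2-(1-ra^2)^2=r^2a^2((1+\eps)^{-2}-a^2)>0$, and it gives $\Theta\sim ra$. Let
$$\phi_0=\frac{\min\{t,b\}-\mu}{r}\,\Theta,\qquad\phi_1=\phi_0+a(t-b)_+.$$
Since $\mu\le r$, we have $-\Theta<\phi_0\le\Theta$. Choose $\psi\in[0,\Theta]$ with $\cos\psi\cos\phi_0=\cos\Theta$. Then $\psi=0$ exactly when $t\ge b$.

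Let $Q$ be the unitary matrix with columns $e^{\ii\psi}e_{\phi_0}$ and $e^{-\ii\psi}Ke_{\phi_0}$. Since $Q+Q^*=2\cos\Theta\,I$, the matrix $L=I-qQ$ satisfies
$$\ip{Lz}z=ra^2\|z\|^2,\qquad\|Lz\|=\frac{ra}{1+\eps}\|z\|.$$
Set
$$f_1=\frac m{\rho_1}L\circ G,\qquad C_1(z)=\mathbb Ce_{\phi_1}+m\mu a\,e^{\ii\psi}z_1Ke_{\phi_1}.$$
The translation in $C_1(z)$ is orthogonal to $\mathbb Ce_{\phi_1}$. Hence the inequalities of Assumption 2.1 hold for $i=1$ with
$$\alpha_1=\frac{m^2ra^2}{\rho_1},\qquad\beta_1=\frac{mra}{\rho_1},\qquad\delta_1=m(1+\eps),\qquad\nu_1=m\mu a,\eqno(3.9)$$
in agreement with (2.4).

For $x^0=p$, equation (2.1a) reads $y^0+h(y^0)=e^{\ii\psi}v$, where now
$$v=q\cos(\phi_1-\phi_0)e_{\phi_1}+(1-k')\mu aKe_{\phi_1}\in\mathbb R^2.$$
With $D=\eta^2+(t-b)_+^2$, we have
$$v-p=(0,at)+o(a),\qquad\|v\|^2=1-Da^2+o(a^2).$$
In the nonlinear case put $\bar y=p+(I+\omega aK)^{-1}(v-p)$. Then $\|\bar y-p\|=O(a)$ is less than $R_0$, so $h(\bar y)=\omega aK(\bar y-p)$. In the linear case put $\bar y=v+\omega av_2p$. In both cases $\bar y\in\mathbb R^2$ and $\bar y+h(\bar y)=v$, whence $y^0=e^{\ii\psi}\bar y$. Moreover $\bar y=v+\omega ta^2p+o(a^2)$, so
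$$\|\bar y\|^2=1+(2\omega t-D)a^2+o(a^2),\qquad\|\bar y-p\|=at+o(a).\eqno(3.10)$$

{\it The second inequality and $A$.} Let $d=\bar y-(1+\psi^4)p$. We have $\psi=O(a)$, and $\omega>\Lambda(t)$ means $2\omega t-D>\lambda t^2$. For large $\kappa$, (3.10) therefore gives
$$2\ip{\bar y}d=\|\bar y\|^2-(1+\psi^4)^2+\|d\|^2>(1+\lambda)\|d\|^2=\frac2s\|d\|^2.\eqno(3.11)$$
Given $\theta\in[0,1]$, take $H_2=\mathbb C$, $C_2\equiv H_2$, $g_2=I$, $f_2=(1+\theta)I/\rho_2$ and
$$Az=\frac{d_1z_1+d_2z_2}{\sqrt{\gamma(1+\theta)\ip{\bar y}d}}.$$
The constants $\alpha_2=\beta_2=(1+\theta)/\rho_2$, $\delta_2=1$, $\sigma_2=\nu_2=0$ give $\theta_2=\theta$. Condition (2.8) follows from (3.11), and $0$ solves (1.2). Since $z^0=-\theta Ay^0$,
$$w^0=y^0-\gamma(1+\theta)A^*Ay^0=e^{\ii\psi}(\bar y-d)=\zeta p,\qquad\zeta=(1+\psi^4)e^{\ii\psi}.$$

{\it The orbit.} By symmetry, $w^n=\zeta x^n$ whenever $x^n\in\Gamma$. If $t\ge b$, then $\zeta=1$, which proves (i) and (ii). Otherwise $\psi$ is small and positive, so $\operatorname{Re}\zeta<1<|\zeta|$. Then
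$$\alpha=\frac{2(1-\operatorname{Re}\zeta)}{|1-\zeta|^2}\in(0,1),\qquad|1-\alpha+\alpha\zeta|=1.$$
With $\alpha^n=\alpha$ for all $n$, the iterates stay on $\Gamma$. \hfill$\Box$

\vspace{.3cm}
Together, the two theorems give the main result.

\head{Corollary 3.1.} For fixed $r,\mu,s$ satisfying (2.5),
$$\lim_{\kappa\to\infty}\eps^*(\kappa)\,\kappa\log\kappa=\Omega=\lim_{\kappa\to\infty}\eps^*_{\rm aff}(\kappa)\,\kappa.$$

\head{Proof.} Let $t_0$ minimize $\Lambda$. Theorem 3.2 with $t=t_0$ shows that both upper limits are at most $\Omega$.

Put $\xi_0=(t_0-b)_+$. The equation $\Lambda'(t_0)=0$ gives $\Omega=\xi_0+\lambda t_0$. Take $\tau=\xi_0/\Omega$ and define
$$P(c)=2\tau bc+\tau^2c^2+(1-\tau)^2c^2/\lambda.$$
This function is strictly increasing for $c\ge0$. Since $\xi_0t_0=\xi_0(b+\xi_0)$,
$$P(\Omega)=2b\xi_0+\xi_0^2+\lambda t_0^2=2\Omega t_0-\xi_0^2-\lambda t_0^2=\eta^2.$$
Let $0<c<\Omega$ and $\eps=c/(\kappa\log\kappa)$. In Theorem 3.1 we have $\kappa\ell\to c$ and $\kappa\eps\to0$, so $\kappa^2\Delta\to\eta^2-P(c)>0$. The affine version with $\eps=c/\kappa$ gives the same limit. Both lower limits are therefore at least $\Omega$. \hfill$\Box$

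\vspace{.3cm}
The choice of relaxation sequence cannot remove the logarithm.

\head{Corollary 3.2.} Fix $r,\mu,s$ as in (2.5). Suppose that in Definition 2.1 only one relaxation sequence, possibly depending on $\kappa$, is allowed. The resulting threshold lies between $(\Omega-o(1))/(\kappa\log\kappa)$ and $(\Lambda(b)+o(1))/(\kappa\log\kappa)$. If $\eta^2\ge\lambda b^2$, it equals $(\Omega+o(1))/(\kappa\log\kappa)$.

\head{Proof.} The lower bound follows from Corollary 3.1. For the upper bounds, apply Theorem 3.2(ii) with $t=b$, or with $t=t_0\ge b$ when $\eta^2\ge\lambda b^2$. \hfill$\Box$

\vspace{.3cm}
Weakening the split step does remove it.

\head{Corollary 3.3.} Let Assumption 2.1 hold with $\rho_1=\alpha_1/\beta_1^2$, $\mu<1$, $\theta_2\le1$ and
$$0<\eps<\min\Big\{\frac18,\ \frac{\sqrt{1-\mu^2}}{3\kappa}\Big\}.$$
There is $s_0>0$, depending only on $\eps,\kappa,\mu$, such that $x^n\to x^*$ strongly for every $x^0$ and every relaxation sequence whenever $\gamma\|A\|^2\le s_0$.

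\head{Proof.} Take $\tau=0$ in (3.1). As $s\to0$, we have $\lambda\to\infty$ and $\Delta\to(1-\mu^2)a^2-9\eps^2>0$. Choose $s$ small and put $s_0=s/2$. \hfill$\Box$

\vspace{.3cm}
No choice of step sizes improves the order $1/\kappa$ in a statement that, like [4, Theorem 3.1], covers all relaxation sequences.

\head{Theorem 3.3.} There is an absolute constant $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$ and $\eps=33/\kappa$, and let $r,\rho_1,\rho_2,\gamma>0$ and $\mu,\sigma_1\ge0$ be arbitrary. There is an instance satisfying Assumption 2.1 and (2.4), with $H_1=\mathbb R^2$, $A=0$ and $\theta_2=0$, for which $\{x^n\}$ fails to converge for some $x^0$ and some constant relaxation sequence.

\head{Proof.} Take $H_1=\mathbb C$, $H_2=\mathbb R$, $C_i\equiv H_i$, $g_2=I$, $f_2=I/\rho_2$, $g_1=mG$ and $f_1=(m/\rho_1)LG$. Here $G$ will satisfy (2.9), and $L\in\mathbb C$ will satisfy $\operatorname{Re}L=ra^2$ and $|L|\operatorname{Lip}(G)\le ra$. Then the constants (3.9) are valid, $x^*=G^{-1}(0)$, and the algorithm has $G(y^n)=(1-L)G(x^n)$ and $w^n=y^n$.

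If $r>2$, choose $G=I$, $|L|=ra$, $x^0=1$ and $\alpha^n=2/r$. Each step multiplies $x^n$ by $1-2L/r$, which has modulus one and differs from $1$.

If $r\le2$, choose an integer $M$ with $\phi=2\pi/M\in[ra/4,ra/2]$. Thus $\phi\le a$. Put
$$x^n=e^{\ii n\phi},\qquad\bar y=1+\tfrac32(e^{\ii\phi}-1),\qquad y^n=\bar yx^n,\qquad L=ra^2-\tfrac32\ii\sin\phi.$$
We have $|\bar y|\ge1$ and $\arg\bar y=\frac32\phi+O(\phi^3)$. For large $\kappa_0$ it follows that $|y^n-x^j|\ge\phi/4$ for all $n,j$. The number
$$\omega=1-L-\bar y=\tfrac32(1-\cos\phi)-ra^2$$
satisfies $|\omega|\le4a\phi$. Hence $h(x^n)=0$ and $h(y^n)=\omega x^n$ define a $16a$-Lipschitz mapping on these $2M$ points. By Kirszbraun's theorem [14], it extends to $\mathbb C$ with the same Lipschitz constant.

For large $\kappa_0$, the mapping $G=(I+h)/(1-16a)$ satisfies (2.9), and
$$(1+\eps)|L|\le(1+33a)(a+\tfrac34)ra\le ra.$$
Finally, $G(y^n)=(1-L)G(x^n)$ and $x^{n+1}=\frac13x^n+\frac23y^n$. So $\{x^n\}$ is a nonconstant periodic orbit of the algorithm with $\alpha^n=2/3$. \hfill$\Box$

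\head{Remark 3.1.} The thresholds are properties of Iterative algorithm 2.1, and do not say that the problem itself is hard. Inequality (3.4) holds for every $\eps$. It shows that $x^*$ is unique and that the iteration $x^{n+1}=y^n$ converges to it. In Theorem 3.2(ii), it is thus the addition of a second, consistent inequality that creates a false fixed point.

\head{Remark 3.2.} Theorem 3.1 uses the second inequality only through $\|z^n-Ax^*\|\le\theta_2\|Ay^n-Ax^*\|$. It therefore remains valid, with $\theta_2=1$, if (2.1b) is replaced by $z^n=S(Ay^n)$ for any nonexpansive $S$ fixing $Ax^*$. This includes resolvents of the monotone inclusions and equilibrium problems mentioned in [4, Remark 3.1]. The restriction $\mu\le r$ is used only for the examples of Theorem 3.2, and we have not determined the sharp constant when $\mu>r$.

\head{References}
\begin{enumerate}
\item Stampacchia, G: Formes bilin\'eaires coercitives sur les ensembles convexes. C.R. Acad. Sci. Paris {\bf 258}, 4413-4416 (1964)
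\item Bensoussan, A, Goursat, M, Lions, JL: Contr\^ole impulsionnel et in\'equations quasi-variationnelles stationnaires. C.R. Acad. Sci. Paris {\bf 276}, 1279-1284 (1973)
\item Censor, Y, Gibali, A, Reich, S: Algorithms for the split variational inequality problem. Numer. Algorithms {\bf 59}, 301-323 (2012)
\item Kazmi, KR: Split general quasi-variational inequality problem. arXiv:1308.2750 (2013)
\item Kazmi, KR: System of split variational inequality problems. arXiv:1408.3702 (2014)
\item Kazmi, KR, Furkan, M: System of split variational inequality problems in semi-inner product spaces. arXiv:1701.05304 (2017)
\item Noor, MA, Oettli, W: On general nonlinear complementarity problems and quasi-equilibria. Le Matematiche {\bf 49}, 313-331 (1994)
\item Nesterov, Y, Scrimali, L: Solving strongly monotone variational and quasi-variational inequalities. Discrete Contin. Dyn. Syst. {\bf 31}, 1383-1396 (2011)
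\item Wachsmuth, G: Elliptic quasi-variational inequalities under a smallness assumption: uniqueness, differential stability and optimal control. arXiv:1909.02934 (2019)
\item John, F: Rotation and strain. Comm. Pure Appl. Math. {\bf 14}, 391-413 (1961)
\item Gutlyanski\u{\i}, V, Martio, O: Rotation estimates and spirals. Conform. Geom. Dyn. {\bf 5}, 6-20 (2001)
\item Astala, K, Iwaniec, T, Prause, I, Saksman, E: Bilipschitz and quasiconformal rotation, stretching and multifractal spectra. Publ. Math. IH\'ES {\bf 121}, 113-154 (2015)
\item Zarantonello, EH: Projections on convex sets in Hilbert space and spectral theory. In: Contributions to Nonlinear Functional Analysis, 237-424. Academic Press, New York, 1971
\item Kirszbraun, MD: \"Uber die zusammenziehende und Lipschitzsche Transformationen. Fund. Math. {\bf 22}, 77-108 (1934)
\end{enumerate}

\end{document}
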